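\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\av[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Logarithmic Consumption under Liquidity Freezes via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ludkovski and Min (2010) on optimal consumption and investment with liquidity freezes. As in that theorem, the agent has logarithmic utility on infinite horizon and can neither borrow nor sell short, freezes are driven by a two-state Markov chain, and the frozen stock grows at the riskless rate. One application of Jensen's inequality gives the exact cost of a freeze, and summing these costs yields the value functions and the unique optimal strategy. The derivation needs no guess for the value function, no nonlinear differential equation and no verification theorem.
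\end{abstract}

\maketitle

\section{Introduction}

In the classical problem of Merton \cite{Merton}, an agent with logarithmic utility keeps a constant fraction of her wealth in stock and consumes at a rate proportional to her wealth. This policy requires that stock can be sold at any moment. Diesinger, Kraft and Seifried \cite{DKS} dropped that requirement by letting a Markov chain interrupt trading, and studied utility of terminal wealth. Ludkovski and Min \cite{LM} added consumption, which must be paid for in cash while trading is suspended. Related models with random trading opportunities appear in \cite{PT,CGPT,GGP,APW}.

The central result of \cite{LM}, their Theorem 1, solves the infinite-horizon problem for logarithmic utility when the frozen stock grows at the riskless rate. Their proof, the only one we know of, is by dynamic programming. It substitutes a Merton-type ansatz into the Hamilton-Jacobi-Bellman (HJB) system and integrates a singular nonlinear differential equation. The free constant is then fixed by a blow-up condition at zero cash. Optimality rests on a separate verification theorem, whose proof is written out for utilities that are finite at zero. For unbounded utilities, verification needs care even in a frictionless market; see Herdegen, Hobson and Jerome \cite{HHJ}.

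In this paper we prove the same theorem by evaluating the objective directly. Let $q$ be the ratio of actual consumption to the Merton rate. Expected utility turns out to be a portfolio term minus the discounted integral of the penalty $q-1-\log q$. During a freeze this penalty is a relative entropy, and the cash constraint bounds the total mass of one of the two measures involved. Jensen's inequality therefore gives the least possible penalty, and its equality case gives the optimal consumption. What remains is to maximize a function of one variable. The argument also shows that the optimal strategy is unique.

Several ingredients are known. Logarithmic utility separates investment from consumption in very general markets, as shown by Goll and Kallsen \cite{GK} and Kardaras \cite{Kardaras}. Treating consumption between trading dates as a deterministic problem, with the arrival intensity added to the discount rate, is an idea of Pham and Tankov \cite{PT}; see also \cite{CGPT}. Bounding the utility of a fixed cash budget by Jensen's inequality is classical and is used, for instance, in \cite{GGP}. The identity in our Lemma \ref{lem:entropy} is the hazard-rate formula for Kullback-Leibler divergence from survival analysis; see e.g.\ \cite{PS}. Our contribution is to observe that this formula, used at two different discount rates, solves the problem of \cite{LM}. We prove the lemma below and use no result from these papers.

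Section \ref{sec:market} sets up the market and the agent's problem. Section \ref{sec:log} states and proves the theorem, and Section \ref{sec:conclusion} comments on the scope of the method.

\section{Market with Liquidity Freezes}\label{sec:market}

Fix constants $\rho,\sigma,\la_{01},\la_{10}>0$, $\mu,r\in\R$ and $L\in[0,1)$. Let $W$ be a Wiener process and $N_{01},N_{10}$ Poisson processes of rates $\la_{01},\la_{10}$, all independent. Liquidity is described by the chain $dM_t=1_{\{M_{t-}=0\}}dN_{01}(t)-1_{\{M_{t-}=1\}}dN_{10}(t)$, whose generator is
\[
Q=\begin{pmatrix}-\la_{01}&\la_{01}\\ \la_{10}&-\la_{10}\end{pmatrix}.
\]
State $0$ is liquid. A \emph{freeze} is a maximal interval $[\tau,\tau+D)$ on which $M=1$. Cash earns interest $r$, and the stock price obeys
\[
\frac{dS_t}{S_{t-}}=r\,dt+1_{\{M_{t-}=0\}}\bigl\{(\mu-r)\,dt+\sigma\,dW_t-L\,dN_{01}(t)\bigr\}.
\]
Thus the stock loses the fraction $L$ of its value when a freeze begins, and grows at rate $r$ until the freeze ends. This is the case $\alpha=r$ in the notation of \cite{LM}.

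\subsection{Wealth Dynamics}
The agent observes the filtration $(\F_t)$ generated by $(S,M)$. She chooses a fraction $\pi_t\in[0,1]$ of wealth to hold in stock and a locally integrable consumption rate $c_t\ge0$. We take the predictable versions of both, so they are measurable functions of $t$ and of the past of $(S,M)$. Her wealth starts at $X_0=x>0$ and satisfies
\begin{equation}\label{eq:X}
dX_t=(rX_t-c_t)\,dt+1_{\{M_{t-}=0\}}\pi_tX_{t-}\bigl\{(\mu-r)\,dt+\sigma\,dW_t-L\,dN_{01}(t)\bigr\}.
\end{equation}
A freeze that begins at $\tau>0$ is entered with the stock fraction $p=g(\pi_\tau)$, where
\[
g(\pi)\triangleq\frac{\pi(1-L)}{1-\pi L}.
\]
If $M_0=1$, the first freeze has $\tau=0$ and a prescribed entry fraction $p=p_0$. No shares are traded during a freeze. The stock position then grows at rate $r$ and total wealth at rate $r-c/X$, so
\begin{equation}\label{eq:freeze}
\pi_{\tau+s}=p\,\exp\Bigl(\int_\tau^{\tau+s}\frac{c_u}{X_u}\,du\Bigr),\qquad 0<s<D.
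\end{equation}
The requirement $\pi\le1$ says that the agent cannot spend more cash than she has.

\subsection{Consumption on Infinite Horizon}
We call $(\pi,c)$ admissible if \eqref{eq:freeze} holds in every freeze and $X$ stays positive. The objective is
\[
J(\pi,c)\triangleq\E\int_0^\infty\e^{-\rho t}\log c_t\,dt,
\]
which we will see is well defined in $[-\infty,\infty)$. Let $V^0(x)$ be its supremum when $M_0=0$, and $V^1(p_0,x)$ its supremum when $M_0=1$. In \cite{LM} one also demands that $\pi_t<1$ and that $\e^{-\rho t}\log c_t$ be absolutely integrable. Our optimal strategy has both properties, so the theorem below holds for either definition.

For $x>0$, the associated HJB system is
\begin{align}
\label{eq:hjb1}
\rho V^1&=\sup_{c\ge0}\Bigl\{\log c+(rx-c)V^1_x+\frac{\pi c}{x}V^1_\pi\Bigr\}+\la_{10}(V^0-V^1),\qquad \pi\in[0,1),\\
\label{eq:hjb0}
\rho V^0&=\sup_{\pi\in[0,1],\,c\ge0}\Bigl\{\log c+\bigl(x(r+(\mu-r)\pi)-c\bigr)V^0_x+\tfrac12\sigma^2\pi^2x^2V^0_{xx}\\
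\notag
&\hspace{10em}+\la_{01}\bigl(V^1(g(\pi),(1-\pi L)x)-V^0\bigr)\Bigr\},
\end{align}
with $V^0,V^1\to-\infty$ as $x\downarrow0$. It plays no part in our derivation, and we check it only at the end.

\section{Log Utility}\label{sec:log}

With the convention $\log0=-\infty$, put
\[
\beta\triangleq\rho+\la_{10},\qquad k\triangleq\frac\beta\rho=1+\frac{\la_{10}}\rho,\qquad a\triangleq\frac r\rho-1+\log\rho,
\]
and, for $\pi\in[0,1]$,
\[
\zeta(\pi)\triangleq\frac{(\mu-r)\pi-\sigma^2\pi^2/2}{\rho}+\frac{\la_{01}}{\rho}\log(1-\pi L)+\frac{\la_{01}}{\beta}\log\bigl(1-g(\pi)^k\bigr).
\]

\begin{thm}[Theorem 1 of \cite{LM}, with uniqueness of the optimizer]\label{thm:main}
In the model of Section \ref{sec:market}, $\zeta$ has a unique maximizer $\pi^*\in[0,1)$. For $x>0$ and $\pi\in[0,1)$, the value functions are $V^0(x)=\frac1\rho\log x+b$ and $V^1(\pi,x)=\frac1\rho\log x+h(\pi)$, where
\begin{equation}\label{eq:bh}
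b=\frac a\rho+\frac{\beta\,\zeta(\pi^*)}{\rho(\beta+\la_{01})},\qquad
h(\pi)=\frac{a+\la_{10}b+\log(1-\pi^k)}{\beta}.
\end{equation}
They solve \eqref{eq:hjb1}--\eqref{eq:hjb0}. The optimal strategy is unique up to $dt\times d\PP$-null sets. It holds the fraction $\pi^*$ in the liquid regime, and its consumption rates in the two regimes are
\[
c^{0,*}(x)=\rho x,\qquad c^{1,*}(\pi,x)=\rho x\,(1-\pi^k).
\]
\end{thm}

The proof rests on one deterministic lemma about the penalty
\[
\psi(q)\triangleq q-1-\log q\ \ge0,
\]
which vanishes only at $q=1$. In the lemma, $Y$ is the survival function of a lifetime with hazard rate $\nu q$, and $f$ is the density of that lifetime relative to the exponential law of rate $\nu$.

\begin{lemma}\label{lem:entropy}
Let $\nu>0$ and let $q:\R_+\to\R_+$ be locally integrable. Put $Y_t=\exp(-\nu\int_0^tq_s\,ds)$ and $f_t=\e^{\nu t}q_tY_t$, and suppose that $Y_t\ge y$ for all $t$, where $y\in[0,1]$. Then
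\begin{equation}\label{eq:entropy}
\int_0^\infty\e^{-\nu t}\psi(q_t)\,dt=-\int_0^\infty\e^{-\nu t}\log f_t\,dt\ \ge\ -\frac1\nu\log(1-y).
\end{equation}
For $y<1$, the inequality is an equality if and only if $q=1-y/Y$ almost everywhere.
\end{lemma}

\begin{proof}
Write $\av{\cdot}$ for the mean under the probability $\nu\e^{-\nu t}dt$. Since $Y'=-\nu qY=-\nu\e^{-\nu t}f$, we have $\av f=1-Y_\infty\le1-y$. Jensen's inequality gives $\av{\log f}\le\log(1-y)$. For $y<1$, equality means $f=1-y$ a.e., that is, $Y_t=y+(1-y)\e^{-\nu t}$. As $Y_0=1$, this is equivalent to $Y'=-\nu(Y-y)$, or $q=1-y/Y$.

For the identity, note that $\av{\nu t}=1$ and, by Tonelli's theorem, $\av{\log Y}=-\av q$. If $\av q<\infty$, this gives $\av{\log f}=1+\av{\log q}-\av q=-\av{\psi(q)}$. If $\av q=\infty$, both sides are $-\infty$, because $\psi(q)\ge q/2-1$ and $\log f\le f/\sqrt Y+\frac12\log Y$, where $\av{f/\sqrt Y}=2(1-\sqrt{Y_\infty})\le2$.
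\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M_0=i$. Fix an admissible strategy and set $q_t\triangleq c_t/(\rho X_{t-})$. Since $X_{t-}\ge X_t>0$, the process $q$ is locally integrable. Define
\[
G(\pi)\triangleq(\mu-r)\pi-\tfrac12\sigma^2\pi^2+\la_{01}\log(1-\pi L),\qquad
K(p)\triangleq-\frac1\beta\log(1-p^k),
\]
so that $\zeta=G/\rho-\la_{01}K\circ g$. Here $G$ is strictly concave, $K$ and $g$ are increasing and convex, and $K(g(\pi))\to\infty$ as $\pi\uparrow1$. Hence $\zeta$ has a unique maximizer $\pi^*\in[0,1)$.

\medskip
{\it Step 1: Rewriting the objective.}
Take $Y$ and $f$ as in Lemma \ref{lem:entropy} with $\nu=\rho$. It\^o's formula applied to \eqref{eq:X} gives $\log X_t=\log x+rt+R_t+\log Y_t$, where
\[
R_t=\int_0^t1_{\{M_{s-}=0\}}\Bigl\{\bigl((\mu-r)\pi_s-\tfrac12\sigma^2\pi_s^2\bigr)ds+\sigma\pi_s\,dW_s+\log(1-\pi_sL)\,dN_{01}(s)\Bigr\}.
\]
The integrands are bounded, so $\E|R_t|=O(1+t)$ and $\E R_t=\E\int_0^t1_{\{M_s=0\}}G(\pi_s)\,ds$. For almost every $t$,
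\[
\log c_t=\log(\rho x)+(r-\rho)t+R_t+\log f_t.
\]
Because $(\log f)^+\le f$ and $\av f\le1$, the positive part of $\log c_t$ is integrable against $\e^{-\rho t}dt\,d\PP$. We integrate, using Fubini's theorem for $R$ and the identity in \eqref{eq:entropy}, path by path, for $\log f$:
\begin{equation}\label{eq:J}
J(\pi,c)=\frac{\log x+a}\rho+\E\int_0^\infty\e^{-\rho t}\Bigl\{1_{\{M_t=0\}}\frac{G(\pi_t)}\rho-\psi(q_t)\Bigr\}dt.
\end{equation}

\medskip
{\it Step 2: The cost of one freeze.}
Consider the $n$-th freeze $[\tau,\tau+D)$, with entry fraction $p$. Nothing new is observed while it lasts, since $M=1$ and $S_{\tau+s}=\e^{rs}S_\tau$. Therefore $q_{\tau+s}=\bar q_s$ for $0<s<D$, where the $\F_\tau$-measurable plan $(\bar q_s)_{s>0}$ is obtained by evaluating $q$ on the path along which the freeze never ends. The duration $D$ is exponential with rate $\la_{10}$ and independent of $\F_\tau$.

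Put $\bar Y_s=\exp(-\beta\int_0^s\bar q_u\,du)$. Since $k\rho=\beta$, the $k$-th power of \eqref{eq:freeze} reads
\begin{equation}\label{eq:piY}
\pi_{\tau+s}^{\,k}=p^k/\bar Y_s,\qquad 0<s<D.
\end{equation}
So $\bar q$ is locally integrable and $\bar Y\ge p^k$ on $[0,D)$. As $D$ is unbounded and independent of $(p,\bar q)$, both statements hold on all of $\R_+$, almost surely. Lemma \ref{lem:entropy} with $\nu=\beta$ and $y=p^k$ now gives
\begin{equation}\label{eq:cost}
\E\Bigl[\int_\tau^{\tau+D}\e^{-\rho t}\psi(q_t)\,dt\Bigm|\F_\tau\Bigr]
=\e^{-\rho\tau}\int_0^\infty\e^{-\beta s}\psi(\bar q_s)\,ds\ \ge\ \e^{-\rho\tau}K(p).
\end{equation}
For $p<1$, equality holds exactly when $\bar q=1-p^k/\bar Y$. By \eqref{eq:piY}, this means $q=1-\pi^k$ during the freeze.

\medskip
{\it Step 3: Summing over freezes.}
Freezes with $\tau>0$ begin at the jumps of $N_{01}$ that occur while $M_{t-}=0$. For predictable $H\ge0$ we have $\E\int H\,dN_{01}=\la_{01}\E\int H\,dt$. Hence the expected right-hand sides of \eqref{eq:cost} add up to
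\[
1_{\{i=1\}}K(p_0)+\la_{01}\,\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}K(g(\pi_t))\,dt.
\]
Inserting this in \eqref{eq:J}, we get
\begin{align}
\notag
J(\pi,c)&\le\frac{\log x+a}\rho-1_{\{i=1\}}K(p_0)+\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}\bigl\{\zeta(\pi_t)-\psi(q_t)\bigr\}dt\\
\label{eq:bound}
&\le\frac{\log x+a}\rho-1_{\{i=1\}}K(p_0)+m_i\,\zeta(\pi^*),
\end{align}
where $m_i\triangleq\int_0^\infty\e^{-\rho t}\,\PP(M_t=0\mid M_0=i)\,dt$. The vector $m=(m_0,m_1)^T$ solves $(\rho I-Q)m=(1,0)^T$, so
\[
m_0=\frac{\beta}{\rho(\beta+\la_{01})},\qquad m_1=\frac{\la_{10}}{\rho(\beta+\la_{01})}.
\]
In this notation \eqref{eq:bh} says that
\begin{equation}\label{eq:bhm}
b=a/\rho+m_0\zeta(\pi^*),\qquad h(\pi)=a/\rho+m_1\zeta(\pi^*)-K(\pi).
\end{equation}
Thus \eqref{eq:bound} is the value claimed in the theorem.

\medskip
{\it Step 4: Equality.}
The bound \eqref{eq:bound} is finite. It is attained if and only if, almost everywhere, $\pi=\pi^*$ and $q=1$ on $\{M=0\}$, and $q=1-\pi^k$ on $\{M=1\}$. These conditions describe exactly one strategy, the one in the theorem. Indeed, each freeze is entered with $p\in\{p_0,g(\pi^*)\}$, so $p<1$, and the proof of Lemma \ref{lem:entropy} gives $\bar Y_s=p^k+(1-p^k)\e^{-\beta s}$. Then $\pi<1$ by \eqref{eq:piY}, and $0<q\le1$ keeps $X$ positive, so this strategy is admissible. Its objective is finite, so $\e^{-\rho t}\log c_t$ is absolutely integrable by Step 1.

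\medskip
{\it Step 5: The HJB system.}
Differentiation gives $V^0_x=1/c^{0,*}$ and $V^1_x-\frac\pi xV^1_\pi=1/c^{1,*}$, and $\sup_c\{\log c-c/z\}=\log z-1$ for $z>0$. Equations \eqref{eq:hjb1} and \eqref{eq:hjb0} therefore reduce to
\[
\beta h(\pi)=a+\la_{10}b+\log(1-\pi^k),\qquad (\rho+\la_{01})b-\la_{01}h(0)=a+\zeta(\pi^*).
\]
The first is the definition of $h$. The second follows from \eqref{eq:bhm} and $(\rho+\la_{01})m_0-\la_{01}m_1=1$. Finally, $V^0,V^1\to-\infty$ as $x\downarrow0$.
\end{proof}

\begin{rem}
The HJB system alone does not determine the value functions. In \cite{LM}, ``the solution'' is the one of the form $\frac1\rho\log x+\tilde b$, $\frac1\rho\log x+\tilde h(\pi)$ with $\tilde h(1-)=-\infty$. For completeness we note that there is only one such solution. Equation \eqref{eq:hjb1} says that $w=\exp(\beta\tilde h-a-\la_{10}\tilde b)$ satisfies $w-\pi w'/k=1$. Hence $w=1-C\pi^k$, which is the general solution found in \cite{LM}, and the blow-up condition forces $C=1$. Then \eqref{eq:hjb0} becomes $(\rho\tilde b-a)(1+\la_{01}/\beta)=\zeta(\pi^*)$, so $\tilde b=b$ and $\tilde h=h$. In the proof above the blow-up is a consequence of \eqref{eq:cost}, and no constant has to be selected.
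\end{rem}

\section{Conclusion}\label{sec:conclusion}

Each part of the solution has a direct meaning in this proof. The function $K$ is the least expected penalty for a freeze. The exponent $k$ is the ratio of the discount rate inside a freeze to the agent's own discount rate. The coefficient of $\zeta(\pi^*)$ in $b$ is the expected discounted time spent in the liquid regime.

The two hypotheses of the theorem enter at separate points. Logarithmic utility gives the additive formula \eqref{eq:J}. Growth of the frozen stock at the riskless rate removes the portfolio term from the freezes and turns the cash constraint into $\bar Y\ge p^k$. We have not addressed the power-utility, finite-horizon or asymptotic results of \cite{LM}.

\end{document}
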